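# Exact Retraction Bounds for Pure Methods That Count Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Kelly and Mayo-Wilson (2010) show that, in their non-statistical model of inquiry, a scientist who wishes to minimize retractions gains nothing by randomizing. They propose *retractions in chance* as the loss with which to carry the argument into statistics. We determine what happens when the data are tosses of a coin whose bias may lie anywhere in $(0,1)$, and the scientist consults only the numbers of heads and tails. Randomization can then be worth infinitely many retractions. For every solvable question, the least worst-case loss of a convergent, deterministic method of this kind over $N$ tosses is $(1-\sum_T\lambda(T)^2+o(1))\ln N$, where $\lambda(T)$ is the Lebesgue measure of theory $T$. For the question whether the bias lies in a nonempty compact set $F$, the minimax total loss of such methods is exactly $2r-1$, where $r$ is a rank of $F$ defined in terms of Beurling–Carleson sets. Every positive odd number occurs, whereas the value for randomized methods is always $1$. Both penalties vanish if the bias is presupposed to be bounded away from $0$ and $1$.

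## 1 Introduction

The efficiency argument for Ockham's razor recommends simple theories on the ground that preferring them minimizes reversals of opinion on the way to the truth. Because the argument concerns worst cases, one might expect to improve on its recommendations by mixing strategies. Kelly and Mayo-Wilson (2010) prove otherwise. In their model, for questions with no short skeptical paths, deterministic methods that are convergent, stalwart and Ockham remain efficient against all convergent stochastic competitors. One such method announces the uniquely simplest theory whenever there is one. It uses no randomizing device, and it pays no attention to the order in which the evidence arrived.

Kelly and Mayo-Wilson intend their theorem as a step toward statistical inference. They suspect that expected retractions are unbounded even for simple tests, so they place their hopes in retractions in chance, the total of all drops in the probabilities of producing the various theories. How much of their conclusion survives that step? Can a scientist still be efficient, or nearly so, while attending neither to a randomizer nor to the order of the data?

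We answer that question for tosses of a coin. Call a method a *count method* if it uses only the numbers of heads and tails. Deterministic, or *pure*, count methods include the usual nonrandomized tests, selection by penalized likelihood, and acceptance by a threshold on posterior probability. Suppose that every bias in $(0,1)$ is possible, and that the question is whether the coin favors heads. A mixed count method can converge to the truth with at most $1+\varepsilon$ retractions in chance. Every convergent, pure count method incurs at least $(\frac12-o(1))\ln N$ of them within $N$ tosses, in the worst case, and the constant $\frac12$ is attained.

Theorem 1 gives the exact constant for every solvable question about a bias in $(0,1)$. The constant is zero when one theory has full measure, as when a sharp hypothesis is tested. Theorem 2 finds the exact total loss for every compact hypothesis. It also exhibits questions in which a convergent, pure count method can keep its loss bounded only by violating Ockham's razor with probability arbitrarily near one. Theorem 3 shows that the penalties disappear when the bias is presupposed to be bounded away from $0$ and $1$.

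Three lines of earlier work are relevant. First, the topological theory of statistical inquiry characterizes which questions can be answered in the limit (Dembo and Peres 1994, Genin and Kelly 2017, Boeken et al. 2026). Within that theory, Genin (2018) connects Ockham's razor with *progressive* methods, whose chance of producing the truth never falls by more than a prescribed amount. That criterion bounds the largest drop, whereas ours sums the drops. The quantities found below are not topological invariants.

Second, the power and coverage of standard binomial procedures are known to oscillate with the sample size (Brown, Cai and DasGupta 2001, Chernick and Liu 2002). Cha et al. (2026) analyze a similar saw-tooth in the number of Monte Carlo permutations. Those results concern particular procedures. Our lower bounds apply to arbitrary acceptance regions in the space of counts, however fragmented.

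Third, Güntürk and Li (2022) approximate functions by polynomials whose Bernstein coefficients take only two values. Our upper bounds adapt the idea of noise shaping from their work and from Daubechies and DeVore (2003). Section 8 explains what has to be added.

## 2 Statistical Questions and Methods

A *world* is a number $p\in(0,1)$, the chance of heads on each of a sequence of independent tosses. Let $S_n$ be the number of heads in the first $n$ tosses. A *question* is a pair $Q=(K,\mathscr T)$, where $K\subseteq(0,1)$ is the *presupposition* and $\mathscr T$ is a countable partition of $K$ into *theories*. An *answer* is a theory or the uninformative answer "?".

A *method* $M$ assigns a random answer $M_e$ to each finite sequence $e$ of tosses, its randomization being independent of the coin. It is *pure* if each $M_e$ is constant. It is a *count method* if the distribution of $M_e$ depends only on the length of $e$ and the number of heads in $e$. Thus a pure count method is a sequence of functions $f_n$ from $\{0,\dots,n\}$ to answers.

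Let $\beta_n^T(p)$ be the chance that $M$ produces $T$ after $n$ tosses in world $p$. This is a polynomial in $p$. Say that $M$ *converges* if $\beta_n^T(p)\to1$ whenever $p\in T\in\mathscr T$, and that $Q$ is *solvable* if some method converges. Following Kelly and Mayo-Wilson, define the *retractions in chance* through stage $N$, and in total, by
$$
\hat\rho_N(M,p)=\sum_{n=1}^N\sum_{T\in\mathscr T}\bigl(\beta_{n-1}^T(p)-\beta_n^T(p)\bigr)^+,
\qquad
\hat\rho(M,p)=\lim_{N\to\infty}\hat\rho_N(M,p).
$$
Each stage contributes at most $1$.

Let $\lambda$ be Lebesgue measure. If $K=(0,1)$ and $M$ converges, then $\beta_n^T$ tends pointwise to the indicator of $T$. Hence $T$ is a Borel set, and $\int_0^1\beta_n^T\to\lambda(T)$.

## 3 Mixed Inquiry

Let $F$ be a nonempty, proper, relatively closed subset of $(0,1)$, and put $H=(0,1)\setminus F$. Let $Q_F$ be the question $((0,1),\{F,H\})$. Here $F$ plays the part of the simple theory. For example, $F=\{\frac12\}$ says that the coin is fair, and $F=(0,\frac12]$ says that it does not favor heads.

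The following benchmark is what one would expect from Kelly and Mayo-Wilson (2010) and Genin and Kelly (2017). We claim no novelty for it.

**Proposition 1 (benchmark)** *Every convergent method for $Q_F$ satisfies $\sup_{p\in H}\hat\rho(M,p)\ge1$. For each $\varepsilon>0$, some convergent method has $\hat\rho\le\varepsilon$ on $F$ and $\hat\rho\le1+\varepsilon$ on $H$. That method can be chosen to be pure. Alternatively, it can be chosen to be a count method.*

So either restriction alone costs nothing in these questions. It remains to impose both.

## 4 Pure Inquiry

For a solvable question with presupposition $(0,1)$, define
$$
G(Q)=1-\sum_{T\in\mathscr T}\lambda(T)^2 .
$$
This is the chance that two independent, uniformly chosen worlds disagree about the answer.

**Theorem 1 (logarithmic law)** *Let $Q$ be a solvable question with presupposition $(0,1)$.*

1. *Every convergent, pure count method $M$ satisfies*
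$$\liminf_{N\to\infty}\frac1{\ln N}\int_0^1\hat\rho_N(M,p)\,dp\ \ge\ G(Q).$$
2. *Some convergent, pure count method $M$ satisfies*
$$\lim_{N\to\infty}\frac1{\ln N}\sup_{p}\hat\rho_N(M,p)=G(Q).$$

The lower bound rests on an observation that goes back to Bayes (1763): when the bias is uniformly distributed, all $n+1$ counts are equally likely. So the average chance that a pure count method produces $T$ is a fraction with denominator $n+1$. One toss later, it is a fraction with denominator $n+2$. Unless the average is $0$ or $1$, it has to move.

**Lemma 1 (forcing oscillation)** *Let $M$ be a pure count method, let $T$ be a theory, and put $x_n=\int_0^1\beta_n^T$. For every $\alpha\in[0,1]$,*
$$
\int_0^1\sum_{n=1}^N(\beta_{n-1}^T-\beta_n^T)^+\,dp\ \ge\ -1+\sum_{n=1}^N\frac{\min\{(1-\alpha)x_{n-1},\ \alpha(1-x_{n-1})\}}{n+1}.
$$

**Proof:** Since $\int_0^1\binom nkp^k(1-p)^{n-k}dp=1/(n+1)$, the number $(n+1)x_n$ is an integer. Hence
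$$D_n:=x_{n-1}-x_n=\frac{x_{n-1}-c_n}{n+1},$$
where $c_n=(n+1)x_n-nx_{n-1}$ is an integer. If $c_n\le0$, then $D_n^+-\alpha D_n\ge(1-\alpha)x_{n-1}/(n+1)$. If $c_n\ge1$, then $D_n^+-\alpha D_n\ge\alpha(1-x_{n-1})/(n+1)$. Sum over $n$, using $\sum_nD_n=x_0-x_N\ge-1$ and $\int(\beta_{n-1}^T-\beta_n^T)^+\ge D_n^+$. ⊣

The lower bound passes to any i.i.d. model that contains all distributions on some pair of points, because a deterministic, permutation-invariant method acts on samples from that pair as a pure count method. For example, let the question be whether an arbitrary distribution on $[0,1]$ has mean at most $\frac12$. Every convergent method of that kind incurs at least $(\frac12-o(1))\ln N$ retractions in chance in the worst case.

## 5 The Rank Theorem

Now let $F$ be a nonempty compact subset of $(0,1)$. If $F$ has measure zero, theorem 1 does not say whether the total loss can be bounded. The answer depends on how quickly neighborhoods of parts of $F$ shrink.

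For compact $E\subseteq\mathbb R$, let $E^t$ be the set of points at distance less than $t$ from $E$. Say that $E$ is a *Carleson set* if
$$
\int_0^1\frac{\lambda(E^t)}{t}\,dt<\infty .
$$
These are the Beurling–Carleson sets of function theory (Carleson 1952).[1] Compact subsets and finite unions of Carleson sets are Carleson sets.

Let $E'$ be the set of all $p\in E$ such that $E\cap[p-t,p+t]$ fails to be a Carleson set for every $t>0$. Then $E'$ is compact. Put $F_0=F$ and $F_{i+1}=F_i'$. The *Carleson rank* of $F$ is the least $r$ such that $F_r$ is empty, or $\infty$ if there is no such finite $r$.[2]

**Theorem 2 (rank theorem)** *Let $F\subset(0,1)$ be nonempty and compact, with Carleson rank $r$.*

1. *Let $M$ be a convergent, pure count method for $Q_F$ with $\sup_p\hat\rho(M,p)<\infty$. Then $r$ is finite, and*
$$\sup_{p\in F}\hat\rho(M,p)\ge2r-2,\qquad \sup_{p\in H}\hat\rho(M,p)\ge2r-1 .$$
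*If $r\ge2$, then also $\limsup_n\sup_{p\in F}\beta_n^H(p)=1$.*
2. *If $r$ is finite and $\varepsilon>0$, some convergent, pure count method has $\hat\rho\le2r-2+\varepsilon$ on $F$ and $\hat\rho\le2r-1+\varepsilon$ on $H$.*

*Consequently, $\inf_M\sup_p\hat\rho(M,p)=2r-1$, where $M$ ranges over convergent, pure count methods. Every finite $r\ge1$ is the rank of some countable $F$.*

Finite sets have rank one, so a pure count method can test fairness with nearly optimal loss. The same holds for a scaled middle-thirds Cantor set. But compare
$$
\{\tfrac12\}\cup\{\tfrac12+\tfrac1k:k\ge3\}
\qquad\text{and}\qquad
\{\tfrac12\}\cup\{\tfrac12+\tfrac1{4\ln k}:k\ge3\}.
$$
A homeomorphism of $(0,1)$ carries one set onto the other. Yet the first has rank one and the second has rank two, so their minimax losses are $1$ and $3$.

Here is the reason. By lemma 1, a pure count method with bounded loss must produce $H$ on all but a small fraction of the counts. If $F$ is not a Carleson set, the remaining counts are too few to cover it. So somewhere in $F$, the method asserts the complex theory with near certainty, and must later return to the simple one. Each further level of rank lets nature force that loop again. In Kelly and Mayo-Wilson's model, such loops are avoidable penalties for violating Ockham's razor. Here, a pure count method needs them in order to keep its loss bounded.

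## 6 Purification

Both upper bounds depend on holding the chances of a pure count method nearly fixed as the sample grows. The next lemma does so at essentially the cost that lemma 1 requires, and spreads that cost evenly over worlds.

We use the following notation from here on. Let $A$ be a set of $s\ge2$ answers, with a distinguished *default* $a_0$. Let $0<\delta<\frac14$ and $0<\eta\le1/s$, and put
$$I=[\delta,1-\delta],\qquad n_*=(26s/\eta)^{48}.$$
The letter $C$ denotes constants that depend only on $\delta$. An *$L$-profile* is a map $g$ from $[0,1]$ to probability distributions on $A$ such that each coordinate $g_a$ is $L$-Lipschitz and $g_{a_0}=1$ outside $I$.

**Lemma 2 (holding a profile)** *Let $g$ be an $L$-profile. For $a\ne a_0$, put $\nu_a=(1-s\eta)\int_0^1g_a+\eta\lambda(I)$. There are functions $f_n:\{0,\dots,n\}\to A$, for $n\ge n_*$, whose chances $\gamma_n^a(p)=\Pr_p(f_n(S_n)=a)$ have the following properties, for all $a\neq a_0$ and $p\in(0,1)$.*

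1. $|\gamma_n^a(p)-g_a(p)|\le s\eta+C(L+1)n^{-1/2}$.
2. *For $n_*\le n_1\le n_2$, the total drop and the total rise of $\gamma_n^a(p)$ from stage $n_1$ to stage $n_2$ are each at most*
$$\left(\frac{\nu_a(1-\nu_a)}{\lambda(I)}+C\eta\right)\ln\frac{n_2}{n_1}+C(L+1)n_1^{-1/4}.$$

The rounding procedure behind the lemma also allows the unavoidable oscillation to be concentrated near a chosen bias. If the presupposition excludes a neighborhood of that bias, the oscillation costs almost nothing.

**Theorem 3 (purification under a stronger presupposition)** *Suppose that $K$ is contained in a compact subset of $(0,1)$. For every convergent method $M$ and every $\varepsilon>0$, there is a convergent, pure count method $M'$ such that $\hat\rho(M',p)\le\hat\rho(M,p)+\varepsilon$ for all $p\in K$.*

## 7 Conclusion and Future Directions

In Kelly and Mayo-Wilson's model, a convergent method can be deterministic, indifferent to the order of the data, and efficient. For the question whether a coin of unrestricted bias favors heads, any two of those properties are compatible, if efficiency is understood to within $\varepsilon$ retractions in chance. All three are not, and the shortfall is infinite. Nor does restricting the competition to pure count methods restore the connection between efficiency and Ockham's razor. For compact hypotheses of finite rank at least two, the methods in that class with bounded loss all violate the razor.

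These results do not contradict Kelly and Mayo-Wilson's theorem or their conjecture about normal means. They limit what a general statistical version can assert. Our upper bounds concern retractions in chance only, and we make no claim about the retraction times or errors of the methods constructed.[3] It would be of interest to find the exact losses for dice, and for questions about a coin in which several theories have measure zero.

## 8 Appendix - Comparison with One-Bit Approximation

The chance that a pure count method produces a given answer is a polynomial whose Bernstein coefficients are $0$ or $1$. Güntürk and Li (2022) study the equivalent case of coefficients $\pm1$. They arrange for the rounding error to be a high-order difference of a bounded sequence, so that binomial averaging nearly annihilates it. We use the same idea. Their high-order estimates are uniform on compact subintervals of $(0,1)$, and theorem 3 is close in spirit to those estimates.

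Theorems 1 and 2 require control over the whole interval, where the integrality in lemma 1 generally prevents an error smaller than order $1/n$. Errors of that order are not summable, so it is not enough to bound them. Lemma 8 below isolates the obstruction as one explicit term and leaves a summable remainder, uniformly in $p$. It also handles any finite set of answers, and allows answers to have probabilities as small as a negative power of $n$.

## 9 Proofs

The main results are proved first, and the supporting lemmas follow. Write $\operatorname{clip}(t)=\min(1,\max(0,t))$ and $w_j=2^{-j/8}$. Let $d(p,E)$ denote the distance from $p$ to $E$, with $d(p,\emptyset)=\infty$.

**Proof of proposition 1:** Since $(0,1)$ is connected, some $p\in F$ is a limit of points of $H$. Given $\alpha>0$, a convergent method has $\beta_n^F(p)>1-\alpha$ for some $n$. By continuity, the same holds at some $q\in H$, where the chance of $F$ tends to $0$. That proves the lower bound.

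For the upper bound, put $g_j(p)=\operatorname{clip}(1-d(p,F)/w_j)$ and $m=2^j$. For large $j$, both $g_j(0)$ and $g_j(1)$ are $0$ or $1$. For each $k$, mark $\lfloor g_j(k/m)\binom mk\rfloor$ of the sequences of length $m$ with $k$ heads.[4] At stages $2^j\le n<2^{j+1}$, produce $F$ if the first $m$ tosses form a marked sequence, and produce $H$ otherwise.

The chance of $F$ is constant over those stages. Since $\binom mk\ge m$ for $0<k<m$, it differs from $g_j(p)$ by at most $1/m+1/(2w_j\sqrt m)$. These errors are summable in $j$, and $g_j$ decreases to the indicator of $F$ on $(0,1)$. So the stated bounds hold if the method produces "?" before a sufficiently late stage $2^{j_0}$.

This method is pure. Applying it to a random shuffle of the tosses received so far gives a count method with the same chances. ⊣

**Proof of theorem 1:** For part 1, apply lemma 1 with $\alpha=\lambda(T)$. Since $x_n\to\lambda(T)$, theory $T$ contributes at least $(\lambda(T)(1-\lambda(T))-o(1))\ln N$ to the integral. Sum over a finite set of theories, take the lower limit, and let the finite set increase to $\mathscr T$.

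For part 2, let $\beta_j^T$ be the chances of some convergent method. For $j\ge1$, let $A_j$ consist of the default "?" and the first $j$ theories, or all the theories if there are fewer. Put $s_j=|A_j|$, $\delta_j=1/(j+4)$ and $I_j=[\delta_j,1-\delta_j]$. Let $C_j$ be the constant of lemma 2 for $\delta_j$.

Choose a Lipschitz function $\chi_j$ with values in $[0,1]$ that vanishes outside $I_j$ and equals $1$ on $[2\delta_j,1-2\delta_j]$. Give each theory $T\in A_j$ the weight $g_T^j=\chi_j\beta_j^T$, and give the remainder to "?". This is an $L_j$-profile for some $L_j$. For each $T$, the functions $g^j_T$ tend to the indicator of $T$ on $(0,1)$.

Choose $\eta_j>0$ with $s_j(C_j+1)\eta_j\le1/j$. The masses $\nu_T^j$ of lemma 2 then tend to $\lambda(T)$, and $\sum_T\nu_T^j\le1$. By Fatou's lemma, the numbers
$$
\kappa_j=\sum_{T\in A_j\setminus\{?\}}\left(\frac{\nu_T^j(1-\nu_T^j)}{\lambda(I_j)}+C_j\eta_j\right)
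$$
satisfy $\limsup_j\kappa_j\le G(Q)$.

Choose $n_1<n_2<\cdots$ so that
$$
n_j\ge(26s_j/\eta_j)^{48},\qquad s_jC_j(L_j+1)n_j^{-1/4}\le1/j,\qquad \ln n_j\ge j^2 .
$$
Let $M$ produce "?" before stage $n_1$. At stages $n_j\le n<n_{j+1}$, let it follow the functions that lemma 2 provides for $g^j$. By part 1 of that lemma, $M$ converges. Each change of profile costs at most $1$. So for $n_j\le N<n_{j+1}$, part 2 of that lemma gives
$$
\sup_p\hat\rho_N(M,p)\le2j+\sum_{i=1}^j\kappa_i\ln\frac{\min(n_{i+1},N)}{n_i}\le(G(Q)+o(1))\ln N .
$$
The reverse inequality follows from part 1 of the theorem. ⊣

**Proof of theorem 2:** Let $M$ be as in part 1, and fix $0<\alpha<\frac12$. An *alternation of length $l$* at $p$ is a sequence of stages $n_0<\dots<n_l$ at which $M$ produces $F,H,F,\dots$, respectively, each with chance greater than $1-\alpha$. It entails $\hat\rho(M,p)\ge l(1-2\alpha)$. By continuity, the same stages form an alternation throughout a neighborhood of $p$.

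Suppose that $F_{q-1}$ is nonempty. We show, by induction on $i\le q-1$, that some point of $F_{q-1-i}$ has an alternation of length $2i$. For $i=0$, this follows from convergence.

Suppose that $p\in F_{q-1-i}$ has such an alternation, where $i<q-1$. Choose a closed interval $J$ centered at $p$ throughout which the same stages work. By the definition of $F_{q-1-i}$, the set $F_{q-2-i}\cap J$ is not a Carleson set. By lemma 3, it contains a point $p'$ with $\beta_n^H(p')>1-\alpha$ for some $n>n_{2i}$. Since $p'\in F$, convergence supplies a later stage at which the chance of $F$ exceeds $1-\alpha$. That completes the induction.

Thus some point of $F$ has an alternation of length $2q-2$. By lemma 3, $F$ has measure zero, so some point of $H$ shares that alternation. Convergence extends it there to length $2q-1$. Letting $\alpha\to0$ gives the bounds $2q-2$ and $2q-1$. Since the loss is bounded, $r$ is finite, and we may take $q=r$. If $r\ge2$, then $F$ is not a Carleson set, and the last assertion of part 1 is lemma 3 with $E=F$.

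For part 2, choose $\delta<\frac14$ with $F\subseteq[2\delta,1-2\delta]$, and take the functions $g_j$ of lemma 4. For large $j$, they vanish outside $I$. Apply lemma 2 with
$$A=\{F,H\},\quad a_0=H,\quad g_F=g_j,\quad L=2^{j/8},\quad \eta=\eta_j=2^{-j/50}.$$
For large $j$, we have $2^j\ge n_*$. Let $M$ produce "?" before stage $2^{j_0}$, and let it follow the resulting functions at stages $2^j\le n<2^{j+1}$, for $j\ge j_0$. By part 1 of lemma 2, $M$ converges.

There is no loss through stage $2^{j_0}$. Thereafter, the loss at each stage is the absolute change in the chance of $F$. Put $e_j=\int g_j+\eta_j+2^{-j/8}$. By lemma 2, the loss within period $j$ is at most $Ce_j$, and the loss on passing to the next period is at most $|g_{j+1}(p)-g_j(p)|+Ce_j$. Since $\sum_je_j<\infty$, lemma 4 yields the stated bounds for large $j_0$.

The minimax formula follows from parts 1 and 2. Lemma 5 provides the examples. ⊣

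**Proof of theorem 3:** Assume $\varepsilon<1$, and choose $\delta<\frac16$ with $K\subseteq[3\delta,1-3\delta]$. Let $\beta_j^T$ be the chances of $M$. Take $A_j$ and $s_j$ as in the proof of theorem 1, and put $\eta_j=\varepsilon2^{-j}/s_j^2$.

For $n\ge j$, let $v_T(k)$ be the chance that $M$ produces $T$ on the first $j$ terms of a random arrangement of $k$ heads and $n-k$ tails. Then $\mathbb E_pv_T(S_n)=\beta_j^T(p)$. On the set $Z$ of lemma 8, give each theory $T\in A_j$ the weight $u_T=(1-s_j\eta_j)v_T+\eta_j$, and give the remainder to "?". Apply lemma 8 with $\psi$ concentrated on the least element of $Z$.

Uniformly on $K$, the chance that $S_n$ equals that element or lies outside $Z$ is exponentially small. So for $n\ge\max\{j,(26s_j/\eta_j)^{48}\}$, we obtain pure count rules whose chances satisfy
$$
\bigl|\gamma_n^T(p)-(1-s_j\eta_j)\beta_j^T(p)-\eta_j\bigr|\le Cn^{-5/4}\qquad(p\in K).
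$$
Choose increasing $n_j$ beyond those thresholds, with $s_j\sum_{n\ge n_j}Cn^{-5/4}\le\varepsilon2^{-j}$. Let $M'$ produce "?" before $n_1$, and let it use the rules for $j$ at stages $n_j\le n<n_{j+1}$.

Within period $j$, the loss is at most $2\varepsilon2^{-j}$. Moreover, the sum of $|\gamma_n^T-\beta_j^T|$ over theories in $A_j$ is at most $2\varepsilon2^{-j}$. Hence $M'$ converges. Since $A_j\subseteq A_{j+1}$, passing to the next period costs at most $\sum_T(\beta_j^T-\beta_{j+1}^T)^++4\varepsilon2^{-j}$. The total is at most $\hat\rho(M,p)+6\varepsilon$. Replace $\varepsilon$ by $\varepsilon/6$. ⊣

**Lemma 3 (forcing Ockham violations)** *Let $F$ and $M$ be as in part 1 of theorem 2. Then $\lambda(F)=0$. If a compact set $E\subseteq F$ is not a Carleson set, then $\limsup_n\sup_{p\in E}\beta_n^H(p)=1$.*

**Proof:** By part 1 of theorem 1, $\lambda(F)$ is $0$ or $1$, and compactness excludes $1$. So $x_n=\int\beta_n^H\to1$. Lemma 1, with $\alpha=\frac12$, now gives $\sum_n(1-x_n)/n<\infty$.

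Suppose that, for some $\zeta>0$, we have $\beta_n^H\le1-\zeta$ on $E$ for all large $n$. By the Cauchy–Schwarz inequality,
$$
\left|\frac{d}{dp}\beta_n^H(p)\right|\le\frac{\mathbb E_p|S_n-np|}{p(1-p)}\le\sqrt{\frac n{p(1-p)}} .
$$
So there is $c>0$ such that $1-\beta_n^H\ge\zeta/2$ on $E^{c/\sqrt n}$, for all large $n$. Hence $\sum_n\lambda(E^{c/\sqrt n})/n<\infty$. The integral of $dt/t$ from $c/\sqrt{n+1}$ to $c/\sqrt n$ is at most $1/(2n)$. Therefore $E$ is a Carleson set. ⊣

**Lemma 4 (profiles of small variation)** *Let $F$ have finite rank $r$. For all sufficiently large $j$, there are $1/w_j$-Lipschitz functions $g_j:[0,1]\to[0,1]$, vanishing outside $F^{w_j}$, such that:*

1. *$g_j$ tends pointwise to the indicator of $F$;*
2. *$\sum_j\int g_j<\infty$;*
3. *$\sum_j|g_{j+1}(p)-g_j(p)|$ is at most $2r-1$ for every $p$, and at most $2r-2$ for $p\in F$.*

**Proof:** For $\tau>0$, put
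$$E(\tau)=\bigcup_{i<r}\{x\in F_i:d(x,F_{i+1})\ge\tau\}.$$
Each set in the union is compact, and each of its points has a closed neighborhood that meets $F_i$ in a Carleson set. By compactness, $E(\tau)$ is a Carleson set. Comparing the sum with the defining integral gives $\sum_j\lambda(E(\tau)^{w_j})<\infty$.

Choose $j_1<j_2<\cdots$ with $w_{j_l}\le1/l$ and $\sum_{j\ge j_l}\lambda(E(1/l)^{w_j})\le2^{-l}$. Put $\tau_j=1/l$ for $j_l\le j<j_{l+1}$. Then $\tau_j$ decreases to $0$, $\tau_j\ge w_j$, and $\sum_j\lambda(E(\tau_j)^{w_j})\le1$. Define
$$
P_{ij}(p)=\operatorname{clip}\Bigl(1-\frac{d(p,F_i)}{w_j}\Bigr),\qquad
R_{ij}(p)=\operatorname{clip}\Bigl(\frac{d(p,F_{i+1})}{\tau_j}-2\Bigr),
$$
and let $g_j=\max_{i<r}\min(P_{ij},R_{ij})$. The Lipschitz and support conditions are immediate.

As $j$ grows, $P_{ij}$ decreases to the indicator of $F_i$, and $R_{ij}$ increases to the indicator of the complement of $F_{i+1}$. That proves 1.

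If $g_j(p)>0$, then for some $i$ there is $x\in F_i$ with $|p-x|<w_j$, while $d(p,F_{i+1})>2\tau_j$. Thus $x\in E(\tau_j)$, and $p\in E(\tau_j)^{w_j}$. That proves 2.

The variation in $j$ of $g_j(p)$ is at most the sum of the variations of the $2r$ monotone sequences $P_{ij}(p)$ and $R_{ij}(p)$. Each varies by at most $1$. The sequence $R_{r-1,j}(p)$ is constant, and so is $P_{0j}(p)$ when $p\in F$. That proves 3. ⊣

**Lemma 5 (all finite ranks occur)** *For each integer $r\ge1$, some countable compact subset of $(0,1)$ has rank $r$.*

**Proof:** The operation $E\mapsto E'$ is local and commutes with invertible affine maps. A singleton has rank one.

For $k\ge3$, let $J_k=(1/\ln(k+1),1/\ln k)$, which has length at most $1/k$. Suppose that a compact set $E$ meets all but finitely many $J_k$. For small $t$, the set $E^t$ contains every $J_k$ with $k\ge1/t$, so $\lambda(E^t)\ge1/\ln\lceil1/t\rceil$. Hence $E$ is not a Carleson set.

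Given a countable compact set of rank $r$, put an affine copy of it inside each $J_k$, and adjoin $0$. By induction on $i\le r$, the $i$th derived set consists of $0$ and the $i$th derived sets of the copies. The $r$th is therefore $\{0\}$, so the rank is $r+1$. An affine map moves the set into $(0,1)$. ⊣

In the remaining lemmas, sequences are indexed by the integers and vanish where not otherwise defined. Put $\Delta v(k)=v(k)-v(k-1)$ and $b(k)=\Pr_p(S_n=k)$.

**Lemma 6 (binomial differences)** *Let $n\ge1$, and let $k$ range over the integers in $[\delta n-5,(1-\delta)n+5]$. For all $p\in(0,1)$,*
$$\sum_k|\Delta^ib(k)|\le Cn^{-i/2}\quad(i=1,2,3),\qquad \max_k|\Delta b(k)|\le C/n .$$

**Proof:** Small $n$ are absorbed by the constant. If $p\notin[\delta/2,1-\delta/2]$, all the probabilities involved are exponentially small, by Hoeffding's inequality.

Otherwise, Stirling's formula gives $\|b\|_\infty\le Cn^{-1/2}$, and unimodality gives $\|\Delta b\|_1=2\|b\|_\infty$. Write $b$ as a convolution of three binomial distributions with at least $\lfloor n/3\rfloor$ trials each, and apply one difference to each of $i$ factors. This gives $\|\Delta^ib\|_1\le Cn^{-i/2}$. Finally, $\|\Delta b\|_\infty\le\|\Delta^2b\|_1$. ⊣

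**Lemma 7 (balancing)** *Let $Z$ be an interval of $W$ integers, divided into segments of length at most $\Lambda$. For each segment, let $h\ge1$ nonnegative sequences $\phi$ be given, each supported in that segment and each with sum $\mu$. Let $v$ be supported in $Z$, with $\Lambda\|v\|_\infty\le h\mu$. Then there are signs $\sigma_\phi=\pm1$ such that*
$$v+\sum_\phi\sigma_\phi\phi=\frac DW1_Z+\Delta v',$$
*where $|D|\le\mu$, the sequence $v'$ is supported in $Z$, and $\|v'\|_\infty\le4h\mu$.*

**Proof:** Proceed from left to right, keeping the running sum of the left side in $[-\mu,\mu]$ at the end of each segment. This is possible because the previous running sum, plus the sum of $v$ over the next segment, lies in $[-(h+1)\mu,(h+1)\mu]$, while the signs can contribute any of $-h\mu,-h\mu+2\mu,\dots,h\mu$.

Inside a segment, the running sum has absolute value at most $\mu+h\mu+h\mu\le3h\mu$. Let $D$ be its final value, and let $v'$ be the running sum after $(D/W)1_Z$ is subtracted. ⊣

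The *cell* of $k$ at stage $n$ is the interval $[k/(n+1),(k+1)/(n+1)]$.

**Lemma 8 (rounding)** *Let $n\ge n_*$, and let $Z$ be the set of $k$ whose cells overlap $I$ in positive length. For $k\in Z$, let $u(k)$ be a probability distribution on $A$. Assume that $u_a(k)\ge\eta$ for all $a\in A$, except possibly when $k$ is the first or last element of $Z$. Let $\psi$ be a probability distribution on $Z$, and let $d_a$ be the fractional part of $\sum_ku_a(k)$. Then there is $f:\{0,\dots,n\}\to A$ such that, for all $a\ne a_0$ and $p\in(0,1)$,*
$$
\bigl|\Pr{}_p(f(S_n)=a)-\mathbb E_pu_a(S_n)+d_a\,\mathbb E_p\psi(S_n)\bigr|\le Cn^{-5/4}.
$$

**Proof:** Put $f=a_0$ outside $Z$. Let $m=\lceil25s/\eta\rceil$ and $W=|Z|$. Then $m\ge100$, $m^{12}\le n^{1/4}$, and $W\ge n/2\ge m^5$.

Divide $Z$ into *blocks* of length $m$, with the last block absorbing the remainder. Group the blocks in two ways, again letting the last group absorb the remainder. *Short segments* have $2m^2$ blocks, and *long segments* have $4m^3$ blocks. Their lengths, including those of the last groups, are at most $4m^3$ and $8m^4$, respectively.

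*Reserving sites.* Assign two positions within a block to each $a\ne a_0$, all $2(s-1)$ positions being distinct and among the first $m$. Using the first position of $a$, reserve in each short segment the $m^2$ pairs
$$\{x,\ x+m^3\},$$
where $x$ ranges over that position in the first $m^2$ blocks. Using the second position, reserve in each long segment the $m^3$ quadruples
$$\{x,\ x+m^4,\ x+2m^4,\ x+3m^4\},$$
where $x$ ranges over that position in the first $m^3$ blocks. These sets are disjoint, and each lies within its segment. Each block contains at most two sites reserved for $a$, and the total number reserved for $a$ is even.

*Filling the other sites.* Let $\Gamma_a(t)$ be the sum of $u_a$ over the first $t$ blocks, minus half the number of sites reserved for $a$ in those blocks. In block $t$, assign answer $a\neq a_0$ to $\lfloor\Gamma_a(t)\rfloor-\lfloor\Gamma_a(t-1)\rfloor$ unreserved sites. Assign $a_0$ to the remaining unreserved sites.

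To see that this is possible, note that every answer, including $a_0$, has total weight at least $(m-2)\eta\ge3s$ in each block. So the prescribed numbers are nonnegative. Their sum is at most the length of the block minus $3s-(s-1)$, and at most $2(s-1)$ sites are reserved.

Fix $a\neq a_0$. Let $q_a$ equal $1$ at the sites assigned to $a$, $\frac12$ at the sites reserved for $a$, and $0$ elsewhere. The running sum of $q_a-u_a$ lies in $(-1,0]$ at the end of each block, and its final value is $-d_a$. Therefore
$$q_a-u_a+d_a\psi=\Delta v_0,$$
where $v_0$ is supported in $Z$ and $\|v_0\|_\infty\le3m$.

*Filling the pairs.* Identify a sequence with its generating polynomial in $z$, so that $\Delta$ is multiplication by $1-z$. Write $[\ell]=1+z+\dots+z^{\ell-1}$. Filling a pair with $(a,a_0)$ or $(a_0,a)$ changes $q_a$ by
$$\pm\tfrac12z^x(1-z^{m^3})=\pm\Delta\phi,\qquad \phi=\tfrac12z^x[m^3].$$
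Apply lemma 7 to $v_0$, with $h=m^2$, $\mu=m^3/2$ and $\Lambda=4m^3$. Its hypothesis holds because $12m^4\le m^5/2$. We obtain signs for which
$$v_0+\sum\pm\phi=\frac{D_1}W1_Z+\Delta v_1,\qquad |D_1|\le m^3,\quad\|v_1\|_\infty\le2m^5 .$$

*Filling the quadruples.* Filling a quadruple with $(a,a_0,a_0,a)$ or $(a_0,a,a,a_0)$ changes $q_a$ by
$$\pm\tfrac12z^x(1-z^{m^4})(1-z^{2m^4})=\pm\Delta^2\phi',\qquad \phi'=\tfrac12z^x[m^4][2m^4].$$
Apply lemma 7 to $v_1$, with $h=m^3$, $\mu=m^8$ and $\Lambda=8m^4$. Its hypothesis holds because $16m^9\le m^{11}$. We obtain signs for which
$$v_1+\sum\pm\phi'=\frac{D_2}W1_Z+\Delta v_2,\qquad |D_2|\le m^8,\quad\|v_2\|_\infty\le4m^{11}.$$

These choices affect only $a$ and $a_0$, so they can be made separately for each $a$. That completes the definition of $f$.

*Estimating the error.* Combining the three identities gives
$$1_{\{f=a\}}-u_a+d_a\psi=\frac{D_1}W\Delta1_Z+\frac{D_2}W\Delta^21_Z+\Delta^3v_2 .$$
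For $y$ supported in $Z$, summation by parts and lemma 6 give
$$\Bigl|\sum_k\Delta^iy(k)\,b(k)\Bigr|=\Bigl|\sum_ky(k)\,\Delta^ib(k+i)\Bigr|\le C\|y\|_\infty n^{-i/2}.$$
So the right side of the identity has expectation at most $Cm^{12}n^{-3/2}\le Cn^{-5/4}$ in absolute value. ⊣

Let $V$ be uniform on $[0,1]$ and independent of the tosses, and put $X_n=(S_n+V)/(n+1)$. This is the familiar smoothing used in randomized binomial tests. The expectation of a function of $X_n$ is its Kantorovich polynomial.

**Lemma 9 (the smoothed count)** *For all $n\ge1$ and $p\in(0,1)$:*

1. $\mathbb E_p|X_n-p|\le2n^{-1/2}$;
2. $|\Pr_p(X_{n+1}\le t)-\Pr_p(X_n\le t)|\le C/n$, *for $t\in I$;*
3. $|\mathbb E_pg(X_{n+1})-\mathbb E_pg(X_n)|\le CLn^{-4/3}$, *if $g$ is $L$-Lipschitz and vanishes outside $I$.*

**Proof:** Part 1 follows from $|X_n-S_n/n|\le1/(n+1)$ and the variance of $S_n$.

For part 2, let $\Phi$ be the distribution function of $S_n+V$. It has slope $b(i)$ on $[i,i+1]$. Put $x=(n+1)t$ and $k=\lfloor x\rfloor$. Conditioning on the last toss shows that the difference in question equals
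$$(1-p)\Phi(x+t)+p\,\Phi(x+t-1)-\Phi(x).$$
This differs from $(t-p)b(k)$ by at most $|\Delta b(k)|+|\Delta b(k+1)|$. The identity
$$((n+1)p-k)\,b(k)=(n-k+1)\,p\,\Delta b(k)$$
gives $|t-p|\,b(k)\le|\Delta b(k)|+1/(n+1)$. Now apply lemma 6.

For part 3, integration by parts bounds the difference by
$$L\int_I|\Pr{}_p(X_{n+1}\le t)-\Pr{}_p(X_n\le t)|\,dt .$$
Use part 2 where $|t-p|\le n^{-1/3}$. Elsewhere, Hoeffding's inequality bounds the integrand by $C\exp(-n^{1/3})$. ⊣

**Proof of lemma 2:** For $a\ne a_0$, put $U_a=(1-s\eta)g_a+\eta1_I$, and give the remaining weight to $a_0$. Then $\int U_a=\nu_a$ for $a\neq a_0$, and every answer has weight at least $\eta$ on $I$.

At stage $n$, let $u_a(k)$ be the average of $U_a$ over the cell of $k$. Let $\psi(k)$ be the proportion of $I$ that lies in that cell. The hypotheses of lemma 8 hold, and we take $f_n$ from that lemma.

Fix $a\ne a_0$, and write $\nu=\nu_a$. Since $\sum_ku_a(k)=(n+1)\nu$, we have
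$$
\bigl|\gamma_n^a(p)-\mathbb E_pU_a(X_n)+d_n\theta_n(p)\bigr|\le Cn^{-5/4},
\qquad
\theta_n(p)=\frac{\Pr_p(X_n\in I)}{(n+1)\lambda(I)},
$$
where $d_n$ is the fractional part of $(n+1)\nu$. Part 1 follows from $|U_a-g_a|\le s\eta$ and part 1 of lemma 9.

By parts 2 and 3 of lemma 9,
$$|\theta_{n+1}-\theta_n|\le Cn^{-2},\qquad |\mathbb E_pU_a(X_{n+1})-\mathbb E_pU_a(X_n)|\le C\eta/n+CLn^{-4/3}.$$
Also $d_{n+1}-d_n=\nu-c_n$, where $c_n=\lfloor(n+2)\nu\rfloor-\lfloor(n+1)\nu\rfloor\in\{0,1\}$. Therefore
$$
\bigl|\gamma_n^a(p)-\gamma_{n+1}^a(p)-(\nu-c_n)\theta_n(p)\bigr|\le C\eta/n+C(L+1)n^{-5/4}.\tag{$*$}
$$

The positive and negative parts of $\nu-c_n$ are $\nu(1-c_n)$ and $(1-\nu)c_n$. Sums of $\nu-c_n$ over consecutive stages telescope, and have absolute value at most $1$. By Abel summation, each of
$$\sum_{n=n_1}^{n_2-1}\frac{\nu(1-c_n)}n\qquad\text{and}\qquad\sum_{n=n_1}^{n_2-1}\frac{(1-\nu)c_n}n$$
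is at most $\nu(1-\nu)\ln(n_2/n_1)+2/n_1$. Since $0\le\theta_n\le1/(n\lambda(I))$, summing $(*)$ proves part 2. ⊣

## Notes

[1] For nonempty $E$, we have $\lambda(E^t)=\lambda(E)+2t+\sum_J\min(\lambda(J),2t)$, where $J$ ranges over the bounded gaps of $E$. So the definition agrees with the usual one: $E$ has measure zero and $\sum_J\lambda(J)\ln(1/\lambda(J))<\infty$.

[2] The construction imitates the Cantor–Bendixson derivative, with "locally Carleson" in place of "isolated". Luo and Schulte (2006) use the ordinary derivative to characterize mind-change complexity in non-statistical learning. Nature's strategy of moving to a nearby world after each forced answer is taken from section 8 of Kelly and Mayo-Wilson (2010).

[3] The numerical lower bounds on worst-case loss over all worlds also hold for expected retractions, since those are at least as great as retractions in chance (Kelly and Mayo-Wilson 2010, lemma 4).

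[4] This rounding device is due to Kantorovich. See the introduction of Güntürk and Li (2022).

## References

Bayes, T. (1763) "An Essay towards Solving a Problem in the Doctrine of Chances," *Philosophical Transactions of the Royal Society* 53: 370–418.

Boeken, P., Skapinakis, E., Genin, K. and Mooij, J. (2026) "Topological Criteria for Hypothesis Testing with Finite-Precision Measurements," arXiv:2601.13946.

Brown, L., Cai, T. and DasGupta, A. (2001) "Interval Estimation for a Binomial Proportion," *Statistical Science* 16: 101–133.

Carleson, L. (1952) "Sets of Uniqueness for Functions Regular in the Unit Circle," *Acta Mathematica* 87: 325–345.

Cha, S., Lee, S., Schrab, A. and Kim, I. (2026) "More Permutations Do Not Always Increase Power: Non-monotonicity in Monte Carlo Permutation Tests," arXiv:2605.03886.

Chernick, M. and Liu, C. (2002) "The Saw-Toothed Behavior of Power versus Sample Size and Software Solutions," *The American Statistician* 56: 149–155.

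Daubechies, I. and DeVore, R. (2003) "Approximating a Bandlimited Function Using Very Coarsely Quantized Data," *Annals of Mathematics* 158: 679–710.

Dembo, A. and Peres, Y. (1994) "A Topological Criterion for Hypothesis Testing," *Annals of Statistics* 22: 106–117.

Genin, K. (2018) *The Topology of Statistical Inquiry*, doctoral dissertation, Carnegie Mellon University.

Genin, K. and Kelly, K. (2017) "The Topology of Statistical Verifiability," *Proceedings of TARK 2017*, arXiv:1707.09378.

Güntürk, C. S. and Li, W. (2022) "Approximation with One-Bit Polynomials in Bernstein Form," arXiv:2112.09183.

Kelly, K. and Mayo-Wilson, C. (2010) "Ockham Efficiency Theorem for Stochastic Empirical Methods," *Journal of Philosophical Logic* 39: 679–712.

Luo, W. and Schulte, O. (2006) "Mind Change Efficient Learning," *Information and Computation* 204: 989–1011.
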